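# Avoiding barren plateaus with non-Clifford entanglers via hierarchical echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Careful initialization is a standard remedy for barren plateaus in the hardware-efficient ansatz. The existing guarantees, however, need an entangler with exact algebraic structure, such as a layer of perfect CZ gates. We prove a threshold theorem that removes this need. Let the entangler be an Ising layer of any strength times an unknown interaction whose strength per qubit is below a constant. The interaction may be noncommuting and may have any summable power-law range. We construct a Gaussian mixture initialization, independent of the unknown couplings, under which the mean squared gradient norm of a Pauli cost is at least $\frac14-\frac1{8L}$ for any number of qubits. The depth $L$ is arbitrary for few-body costs, and is any multiple of a polynomially bounded period for global costs. The means of the Gaussians form a hierarchy of spin echoes. We prove that these echoes, applied at a fixed rate, prevent a many-body system from ever scrambling and refocus it to arbitrary accuracy in polynomial time. It follows that one fixed analog entangler and single-qubit rotations can simulate any quantum circuit with polynomial overhead.

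*Introduction.*—Variational quantum algorithms minimize an expectation value over the angles of a parametrized circuit [1]. The hardware-efficient ansatz alternates single-qubit rotations with whatever entangling operation the device supplies. In its original form, this operation was the evolution under the device's own drift Hamiltonian for a fixed time [2]. Such an entangler is not Clifford, is not known exactly, and does not come with an inverse.

The main obstacle to training is the barren plateau: at random angles, gradients vanish exponentially with the number of qubits $N$ [3,4]. Narrow initial distributions avoid it for local costs [5,6]. Shi and Shang [7] reached global costs by drawing the last block from a Gaussian mixture adapted to the observable. They proved $\mathbb E\|\nabla f\|^2\ge\frac14-\frac1{8L}$ for $L$ blocks with CZ entanglers.

These results, and the rigorous bounds of Refs. [8,9], use exactly Clifford entanglers. Other approaches invert the gates [10], tune them towards the identity [11], or change the circuit [12]. General warm-start bounds assume that a point of large curvature is given [13]. The criterion of Ref. [14] allows arbitrary fixed gates, but leaves the overlap with the input state to be checked. Initialization in a many-body localized phase [8] rests on a phenomenological model and covers only local costs. A constant coherent error in each gate is not a small perturbation of these arguments, because it accumulates over all $NL$ locations.

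The natural tool against coherent errors is dynamical decoupling [15], in particular its concatenated form [16]. Here the interval between pulses is fixed by the ansatz. In that setting, universal refocusing reaches arbitrary accuracy, but uses at least $4^N$ pulses [17]. Exact inversion is available for special interaction patterns [18]. Bounds that are uniform in $N$, for periodic [19] or hierarchical [20,21] drives, give long but finite lifetimes.

In this letter we prove three results for entanglers below a threshold that depends on neither $N$ nor $L$. (1) A fixed sequence of Pauli pulses keeps every local operator nearly unchanged at all times, and returns the whole system to the identity with an error that decays as a power of time. (2) With these pulses as the means of the Gaussians, the bound of Ref. [7] holds with the same variance and the same constant. (3) The ansatz reproduces ideal circuits with polynomial overhead. The proofs are in the Supplemental Materials.

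*Notations and framework.*—We identify unitaries that differ by a phase. The ansatz is
$$U(\theta)=R_LW\cdots R_2WR_1W,\qquad R_l=\bigotimes_{n=1}^N R_y(\theta_{2l,n})R_x(\theta_{2l-1,n}),$$
where $R_x(\theta)=e^{-i\theta X/2}$, $R_y(\theta)=e^{-i\theta Y/2}$, and $W$ is the entangler. The cost is $f(\theta)=\langle\mathbf 0|U^\dagger OU|\mathbf 0\rangle$, where $O=\sum_ic_iO_i$ is a real combination of distinct nonidentity Pauli strings. For a string $Q$, we write $|Q|$ for its weight and $x\in Q$ if it acts on qubit $x$.

An *envelope* $a$ assigns a number $a(Q)\ge0$ to each nonidentity string. Let $\mathcal U(a)$ be the set of unitaries $V(1)$ obtained from
$$\dot V=-\tfrac i2H(t)V,\qquad V(0)=I,\tag{1}$$
with $H(t)=\sum_Qh_Q(t)Q$ and $\int_0^1|h_Q|\,dt\le a(Q)$. We fix $s\in(0,1)$ and define
$$\|a\|_{s,\kappa}=\max_x\sum_{Q\ni x}a(Q)^se^{\kappa|Q|},\qquad \alpha=\frac{1-s}{3s}.\tag{2}$$
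The degrees of all polynomials below may depend on $s$.

The *local strength* $J(V)$ is the infimum of $\max_x\sum_{\Lambda\ni x}|\Lambda|\int_0^1\|h_\Lambda\|\,dt$ over all generators $H=\sum_\Lambda h_\Lambda$ of $V$ in Eq. (1), where $h_\Lambda$ is Hermitian and supported in the set $\Lambda$. Integrating Eq. (1) gives, for every string $Q$,
$$\|VQV^\dagger-Q\|\le|Q|J(V),\qquad \|V-I\|\le NJ(V).\tag{3}$$

Fix a graph on the qubits with maximum degree at most $d-1$. An *Ising layer* is a unitary
$$D=\exp\Big(-i\sum_{\text{edges }xy}\beta_{xy}Z_xZ_y-i\sum_x\beta_xZ_x\Big)$$
with arbitrary real coefficients. Layers of CZ gates and the identity are examples.

Given Pauli strings $P_0,P_1,\dots$, define the frames $F_t=\prod_kP_k^{t_k}$, where $t_k$ are the binary digits of $t$. For a unitary $V$, put
$$V^{[T]}=(F_{T-1}VF_{T-1})\cdots(F_1VF_1)(F_0VF_0).$$
This product consists of $T$ uses of $V$, each followed by one Pauli pulse.

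Finally, as in Ref. [7], $\mathcal G_2$ is the equal mixture of $\mathcal N(\pm\frac\pi2,\sigma^2)$. The mixture $\mathcal G_3$ gives weight $\frac12$ to $\mathcal N(0,\sigma^2)$ and weight $\frac14$ to each of $\mathcal N(\pm\pi,\sigma^2)$.

*Main results.*—We first construct the pulses.

**Theorem 1.** *Suppose $\eta=\|a\|_{s,1}\le(1-s)^2/512$. There are Pauli strings $P_0,P_1,\dots$, depending only on $a$ and $s$, such that for every $V\in\mathcal U(a)$, every integer $\nu\ge0$ and every multiple $T$ of $2^\nu$,*
$$J(V^{[T]})\le\frac{4\eta}{1-s}\,2^{-\alpha\nu}.\tag{4}$$
*Given a list of the nonzero values of $a$, a horizon $T_0$ and a tolerance $\xi$, one can compute strings for which each $V^{[T]}$ with $T\le T_0$ is within $\xi$ of a unitary obeying Eq. (4). The running time is polynomial in the length of the list, $N$, $T_0$ and $1/\xi$.*

*Outline of proof.* To first order, the echo $V\mapsto PVPV$ removes the terms that anticommute with $P$ and doubles the others. One can choose $P$ to remove half of the weight at every qubit simultaneously. For $s=1$ this gains nothing, but for $s<1$ it multiplies the quantity in Eq. (2) by $2^{s-1}<1$. A cluster expansion shows that the higher orders are quadratically small, at the price of a summable decrease of $\kappa$.

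By Eq. (3), every single-qubit Pauli operator stays within $1/128$ of itself under $V^{[T]}$ for all $T$, so the driven system never heats up. When $T$ is a power of two, $\|V^{[T]}-I\|\le NT^{-\alpha}$. Omitting the first use of $V$ then inverts an unknown many-body evolution with polynomially many calls and no ancillas.

We now describe the initialization. Choose any reference term $O_k$, let $S=|O_k|$, and set $\sigma^2=\frac1{2LS}$. Let $b_n$ be the factor of $O_k$ on qubit $n$, with $b_n=Z$ if that factor is the identity. All angles are independent. In a block $l<L$, each angle is Gaussian with variance $\sigma^2$ and mean $0$ or $\pi$, chosen so that $R_l=F_lF_{l-1}$ at the means. The last block follows Table I, a variant of the tables of Ref. [7].

**Table I.** Distributions of the last two angles on qubit $n$.

| $b_n$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $R_y$ | $\mathcal G_2$ | $\mathcal G_3$ | $\mathcal G_3$ |
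| $R_x$ | $\mathcal G_3$ | $\mathcal G_2$ | $\mathcal G_3$ |

Let $\mathcal K$ index the terms of weight at most $S$ whose factor on each qubit $n$ is $I$ or $b_n$. In particular, $k\in\mathcal K$.

**Theorem 2.** *Suppose*
$$\eta=\|a\|_{s,2d}\le\eta_*:=\frac{(1-s)^2}{2000\,d^4}.\tag{5}$$
*There are strings $P_0,P_1,\dots$, depending only on the graph, $a$ and $s$, with the following property. Let $W=DV$ for any Ising layer $D$ and any $V\in\mathcal U(a)$. Assume that $S\eta\le10\eta_*$, or that $L$ is divisible by a power of two no smaller than $2dS^{1/\alpha}$. Then $\mathbb E\nabla f=0$ and*
$$\mathbb E\|\nabla f\|_2^2\ge\Big(\frac14-\frac1{8L}\Big)\sum_{i\in\mathcal K}c_i^2\,\frac{|O_i|}{S}.\tag{6}$$
*Means achieving Eq. (6) can be computed in time polynomial in $N$, $L$ and the length of the list of values of $a$.*

*Outline of proof.* The first few echoes cancel $D$ exactly, and Theorem 1 controls what remains. At the means, a stabilizer of the input then stays quasi-local throughout the circuit and arrives close to $\pm O_i$. This gives a constant mean curvature along at least $(2L-1)|O_i|$ angles. Gaussian integration by parts turns curvature into gradient, and the mixtures in the last block remove all cross terms.

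For a single Pauli observable, Eq. (6) is the bound of Ref. [7]. It now holds for every member of a class of entanglers with one and the same initialization. Every depth is allowed when $S\le10$. For global observables, the smallest allowed depth is polynomial in $N$, and there is no largest.

The same echoes settle the expressive power of the ansatz. Call a string *$\lambda$-visible* if, for some single-qubit Pauli operator $G$, its coefficient in $WGW^\dagger$ has modulus at least $\lambda$.

**Theorem 3.** *Let $W=DV$ with $V\in\mathcal U(a)$, and assume Eq. (5). Consider a circuit of $M$ gates, each a layer of single-qubit unitaries or a rotation about a $\lambda$-visible string. For every $\xi>0$, it is within $\xi$ in operator norm of some $U(\theta)$ with $L=\mathrm{poly}(N,M,1/\lambda,1/\xi)$.*

*Outline of proof.* Refocusing supplies $W^\dagger$, and hence arbitrarily short evolutions under $WGW^\dagger$. One term of this operator can then be isolated by the method of Ref. [22], which needs such short evolutions.

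*Examples.*—Consider first a CZ layer produced by an Ising Hamiltonian, in the presence of arbitrary finite-range terms of size at most $\epsilon$. These include over-rotations, stray fields and exchange crosstalk. In the interaction picture, $W=DV$ with $\|a\|_{s,2d}=O(\epsilon^s)$ uniformly in $N$. Theorem 2 therefore applies below a constant value of $\epsilon$. Zero means do not tolerate such errors: already for $W=R_x(\epsilon)^{\otimes N}$ and $O=Z^{\otimes N}$, one has $f(0)=\cos^N(\epsilon L)$.

Consider next an analog entangler $W=e^{-it_0H_0}$ on a $p$-dimensional lattice, with bounded fields and two-body couplings bounded by $\mathrm{dist}(x,y)^{-\beta}$, where $\beta>p$. Take $D=I$, $d=1$ and $p/\beta<s<1$. Then Eq. (5) holds for all $t_0$ below a constant. This covers dipolar interactions in two dimensions and van der Waals interactions in three.

If $H_0$ has nearest-neighbor couplings bounded away from zero, then $WGW^\dagger=G-it_0[H_0,G]+O(t_0^2)$. For small constant $t_0$, each edge thus carries an $\Omega(t_0)$-visible string of weight two. By Theorem 3, the ansatz contains every polynomial-size circuit at polynomial depth.

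*Conclusion.*—We have shown that avoiding barren plateaus by initialization does not require exact Clifford structure. It survives unknown coherent interactions of constant strength, for local and global costs and in any dimension.

The result has several limits. The threshold in Eq. (5) is not optimized and lies far below present error rates. The entangler must be the same unitary in every block, and the single-qubit rotations are ideal. Theorem 2 concerns the initial gradient and does not address local minima. Some hypotheses on the entangler and the depth are unavoidable, as the last section below shows. It remains open to find the true threshold, and to treat interactions that stay on during the rotations.

**References**

1. M. Cerezo et al., Nat. Rev. Phys. **3**, 625 (2021).
2. A. Kandala et al., Nature **549**, 242 (2017).
3. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
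4. M. Cerezo et al., Nat. Commun. **12**, 1791 (2021).
5. K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, arXiv:2203.09376.
6. Y. Wang, B. Qi, C. Ferrie, and D. Dong, arXiv:2302.06858.
7. X. Shi and Y. Shang, arXiv:2402.13501.
8. C.-Y. Park, M. Kang, and J. Huh, arXiv:2403.04844.
9. S. Meyer, F. Scala, F. Tacchino, and A. Lucchi, arXiv:2507.06344.
10. E. Grant, L. Wossnig, M. Ostaszewski, and M. Benedetti, Quantum **3**, 214 (2019).
11. C.-Y. Park and N. Killoran, Quantum **8**, 1239 (2024).
12. Z. Chen, Y. Shao, Z. Liu, and Z. Wei, arXiv:2511.13408.
13. H. Mhiri et al., arXiv:2502.07889.
14. A. Kulshrestha et al., arXiv:2606.18515.
15. L. Viola, E. Knill, and S. Lloyd, Phys. Rev. Lett. **82**, 2417 (1999).
16. K. Khodjasteh and D. A. Lidar, Phys. Rev. Lett. **95**, 180501 (2005).
17. I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow, and N. Linden, arXiv:1602.07963.
18. Y. Mo, T. Lin, and X. Wang, arXiv:2506.20570.
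19. D. Abanin, W. De Roeck, W. W. Ho, and F. Huveneers, Commun. Math. Phys. **354**, 809 (2017).
20. K. Agarwal and I. Martin, arXiv:1905.06389.
21. T. Mori, H. Zhao, F. Mintert, J. Knolle, and R. Moessner, arXiv:2101.07065.
22. J. L. Dodd, M. A. Nielsen, M. J. Bremner, and R. T. Thew, Phys. Rev. A **65**, 040301 (2002).
23. M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
24. R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).
25. J. A. Jones and E. Knill, J. Magn. Reson. **141**, 322 (1999).
26. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Theorem 1.3.
27. L. Piroli, B. Bertini, J. I. Cirac, and T. Prosen, Phys. Rev. B **101**, 094304 (2020).

---

# SUPPLEMENTAL MATERIALS

## Preliminaries

Write $g=1-s$. We often use the inequality $(\sum_ju_j)^s\le\sum_ju_j^s$ for $u_j\ge0$. It shows that $\|\cdot\|_{s,\kappa}$ is subadditive. We also need four elementary facts.

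(F1) Running two generators in succession gives $\mathcal U(a)\,\mathcal U(a')\subseteq\mathcal U(a+a')$ and $J(VV')\le J(V)+J(V')$.

(F2) Conjugation by a Pauli string preserves $\mathcal U(a)$ and $J$.

(F3) If $V\in\mathcal U(a)$, then $J(V)\le\|a\|_{s,1/2}^{1/s}$. This follows from $|Q|^s\le e^{|Q|/2}$.

(F4) For an Ising layer $D$, we have $J(DVD^\dagger)\le d^2J(V)$. Indeed, $Dh_\Lambda D^\dagger$ is supported in the set $\bar\Lambda$ consisting of $\Lambda$ and its neighbors. Here $|\bar\Lambda|\le d|\Lambda|$, and $x\in\bar\Lambda$ only if $\Lambda$ contains $x$ or a neighbor of $x$.

A collection of nonidentity strings is *connected* if the graph joining strings with overlapping supports is connected. It *covers* $x$ if some member acts on $x$. A *cluster* $\mathbf n$ is a connected multiset with multiplicities $n_Q$ and size $|\mathbf n|=\sum_Qn_Q\ge2$. Write $a^{\mathbf n}=\prod_Qa(Q)^{n_Q}$, and define
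$$a^\sharp(Q')=\sum_{\mathbf n:\ \prod_QQ^{n_Q}\propto Q'}|\mathbf n|\,a^{\mathbf n}.\tag{S1}$$
Let $1_P(Q)$ be $1$ if $Q$ commutes with $P$, and $0$ otherwise.

Several ingredients have earlier sources. The recursion $V\mapsto PVPV$ is concatenated decoupling [16]. Iterating with a decreasing $\kappa$ follows Ref. [19], and the fractional power is inspired by Ref. [23]. Lemma 1 adapts the familiar argument for locally maximal cuts, and Lemma 3 is a cluster estimate of the type in Ref. [24].

## Technical lemmas

**Lemma 1.** *For any weights $w(Q)\ge0$, there is a Pauli string $P$ such that, for every qubit $x$,*
$$\sum_{Q\ni x}1_P(Q)w(Q)\le\frac12\sum_{Q\ni x}w(Q).\tag{S2}$$

*Proof.* Let $P$ minimize $\Phi(P)=\sum_Q1_P(Q)w(Q)$. Replace its factor at $x$ by a uniformly random element of $\{I,X,Y,Z\}$. Strings that do not act on $x$ are unaffected. Each string that acts on $x$ commutes with the result with probability $\frac12$. The mean of $\Phi$ cannot fall below the minimum, which is Eq. (S2). ∎

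**Lemma 2.** *If $V\in\mathcal U(a)$ and $P$ is a Pauli string, then $PVPV\in\mathcal U(2a1_P+a^\sharp)$.*

*Proof.* Let $V(t)$ solve Eq. (1). Put $V'(t)=PV(t)P$ and $H'=PHP$. The path $V'(t)V(t)$ starts at $I$, ends at $PVPV$, and has generator
$$H'+V'HV'^\dagger=(H'+H)+\sum_{Q_0}h_{Q_0}(t)\big(V'Q_0V'^\dagger-Q_0\big).$$
The first bracket equals $2\sum_Q1_P(Q)h_QQ$. For the second, put $\mathcal L_t=-\frac i2[H'(t),\cdot\,]$. The Dyson series reads
$$V'(t)Q_0V'(t)^\dagger-Q_0=\sum_{m\ge1}\int_{0<t_1<\dots<t_m<t}\mathcal L_{t_m}\cdots\mathcal L_{t_1}Q_0\;dt_1\cdots dt_m.$$

Expand each $H'(t_j)$ in strings $Q_j$. The map $-\frac i2[Q_j,\cdot\,]$ sends a string to zero or to a signed nonidentity string. It gives zero when the supports are disjoint. So a term survives only if $Q_0,\dots,Q_m$ form a cluster. It is then a real multiple of the string proportional to their product, with coefficient of modulus $\prod_{j\ge1}|h_{Q_j}(t_j)|$.

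Fix the multiset $\mathbf m$ of $Q_1,\dots,Q_m$. Summing the time-ordered integrals of these moduli over all its orderings gives
$$\prod_Q\frac1{m_Q!}\Big(\int_0^t|h_Q|\Big)^{m_Q}\le a^{\mathbf m}.$$
Multiplying by $|h_{Q_0}(t)|$ and integrating over $t$ gives at most $a^{\mathbf n}$, where $\mathbf n$ is $\mathbf m$ with $Q_0$ added. Each cluster $\mathbf n$ arises from at most $|\mathbf n|$ choices of $Q_0$. ∎

**Lemma 3.** *Suppose $\|a\|_{s,\kappa}\le\eta$ and $0<4\eta\le\delta\le\kappa\le1$. Then, for every $x$,*
$$\sum_{\mathbf n\text{ covers }x}|\mathbf n|\prod_Q\big(a(Q)^se^{(\kappa-\delta)|Q|}\big)^{n_Q}\le\frac{8\eta^2}\delta.\tag{S3}$$
*Consequently $\|a^\sharp\|_{s,\kappa-\delta}\le8\eta^2/\delta$.*

*Proof.* Put $\lambda=\delta/(2\eta)\ge2$ and $u(Q)=\lambda a(Q)^se^{(\kappa-\delta)|Q|}$. Then $u\le\frac12$, so $z=u/(1-u)\le2u$, and
$$\sum_{Q\ni x}z(Q)e^{\delta|Q|}\le2\lambda\eta=\delta.$$

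Let $\Sigma_m(x)$ be the sum of $\prod_Qz(Q)$ over connected sets of at most $m$ distinct strings that cover $x$. We show $\Sigma_m(x)\le\delta$ by induction, starting from $\Sigma_0=0$. Remove from such a set one member $Q$ that acts on $x$. The remaining components have disjoint supports, and each covers a site of $Q$. Assigning each component to the first such site gives
$$\Sigma_m(x)\le\sum_{Q\ni x}z(Q)\prod_{y\in Q}\big(1+\Sigma_{m-1}(y)\big)\le\sum_{Q\ni x}z(Q)e^{\delta|Q|}\le\delta.$$

Since $z=\sum_{n\ge1}u^n$, it follows that $\sum_{\mathbf n\text{ covers }x}u^{\mathbf n}\le\delta$. Also $|\mathbf n|\le2\lambda^{|\mathbf n|-2}$ for $|\mathbf n|\ge2$. The left side of Eq. (S3) is therefore at most $2\delta/\lambda^2=8\eta^2/\delta$.

For the last claim, take the power $s$ termwise in Eq. (S1). A cluster contributing to $Q'$ covers every site of $Q'$, and $|Q'|\le\sum_Qn_Q|Q|$. ∎

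**Lemma 4.** *Let $J(K)\le J<\frac12$, let $Q$ be a string, and put $A=KQK^\dagger$. For a single-qubit Pauli operator $G$, define $\chi_G=\pm1$ by $GQG=\chi_GQ$. Let $\varepsilon_x$ be the maximum of $\|GAG-\chi_GA\|$ over such $G$ on qubit $x$. Then*
$$\max_x\varepsilon_x\le\frac{2J}{1-2J},\qquad\sum_x\varepsilon_x\le\frac{2J\,|Q|}{1-2J}.$$

*Proof.* By continuity in $J$, we may assume that a generator $H=\sum_\Lambda h_\Lambda$ of $K$ attains the bound $J$. Put $b_\Lambda=\int\|h_\Lambda\|$ and $A(t)=K(t)QK(t)^\dagger$. Replace $\varepsilon_x$ by its maximum over $t\in[0,1]$.

The operator $B=\chi_GGAG-A$ vanishes at $t=0$ and satisfies
$$\dot B=-\tfrac i2[GHG,B]-\tfrac i2[GHG-H,A].$$
The first term preserves the norm. In the second, $GHG-H=\sum_{\Lambda\ni x}(Gh_\Lambda G-h_\Lambda)$, and each summand has norm at most $2\|h_\Lambda\|$.

Let $h$ be supported in $\Lambda$. We always have $\|[h,A]\|\le2\|h\|$. Suppose that $\Lambda$ misses the support of $Q$. Then $A$ is within $\sum_{y\in\Lambda}\varepsilon_y$ of its average over conjugation by Pauli strings on $\Lambda$. That average commutes with $h$, so $\|[h,A]\|\le2\|h\|\sum_{y\in\Lambda}\varepsilon_y$. Hence
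$$\varepsilon_x\le2\sum_{\Lambda\ni x}b_\Lambda\Big(1[\Lambda\text{ meets }Q]+\sum_{y\in\Lambda}\varepsilon_y\Big).$$
Maximizing over $x$ gives $\max\varepsilon\le2J+2J\max\varepsilon$. Summing over $x$ gives $\sum\varepsilon\le2J|Q|+2J\sum\varepsilon$. ∎

## Proof of Theorem 1

We may assume $\eta>0$. Define
$$\eta_k=\eta\Big(1-\frac g4\Big)^k,\qquad\delta_k=\frac{64\eta_k}g,\qquad\kappa_k=1-\sum_{j<k}\delta_j.$$
Then $\sum_k\delta_k=256\eta/g^2\le\frac12$. Thus $4\eta_k\le\delta_k\le\frac12\le\kappa_k$ for all $k$.

We construct envelopes with $\|a_k\|_{s,\kappa_k}\le\eta_k$, starting from $a_0=a$. Given $a_k$, choose $P_k$ by Lemma 1 with weights $w(Q)=a_k(Q)^se^{\kappa_k|Q|}$. For use in the algorithm, we allow the constant $\frac12(1+\frac g8)$ in place of $\frac12$ in Eq. (S2). Set
$$a_{k+1}=2a_k1_{P_k}+a_k^\sharp.$$
By Lemma 3 and the inequality $2^{-g}\le1-g/2$,
$$\|a_{k+1}\|_{s,\kappa_{k+1}}\le2^{-g}\Big(1+\frac g8\Big)\eta_k+\frac{8\eta_k^2}{\delta_k}\le\Big(1-\frac{3g}8+\frac g8\Big)\eta_k=\eta_{k+1}.$$
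This construction does not refer to $V$.

The definition of the frames gives $V^{[2^{k+1}]}=P_kV^{[2^k]}P_kV^{[2^k]}$. By Lemma 2, $V^{[2^k]}\in\mathcal U(a_k)$. By (F3), $J(V^{[2^k]})\le\eta_k^{1/s}$.

Now let $2^\nu$ divide $T$. Split $\{0,\dots,T-1\}$ into consecutive intervals according to the binary expansion of $T$, longest first. An interval of length $2^k$ starting at $t$ contributes the factor $F_tV^{[2^k]}F_t$. Each $k$ occurs at most once, and $k\ge\nu$. By (F1) and (F2),
$$J(V^{[T]})\le\sum_{k\ge\nu}\eta_k^{1/s}\le\frac{4\eta}g\Big(1-\frac g4\Big)^{\nu/s}.$$
Since $1-g/4\le2^{-g/3}$, this proves Eq. (4).

*Computation.* Take $\xi\le1$ and set $\tau=(\xi/NT_0)^{1/g}$. Delete from $a_0$ the entries below $\tau$. At each level, delete from Eq. (S1) the clusters with $a_k^{\mathbf n}<\tau$. The bounds on $a_k$ remain valid.

For $b<\tau$ we have $b\le\tau^gb^s$. By Eqs. (2) and (S3), the terms deleted at each stage therefore sum to at most $N\tau^g$. Removing the corresponding terms of the generator changes the unitary by at most $N\tau^g/2$. An echo at most doubles an existing error. By induction, $V^{[2^k]}$ is within $(2^{k+1}-1)N\tau^g/2$ of an element of $\mathcal U(a_k)$. The total error in $V^{[T]}$ is at most $TN\tau^g\le\xi$.

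The same equations show that each level retains at most $N\tau^{-s}$ entries and at most $N\tau^{-s}$ clusters. The clusters can be listed by adding one string at a time, because removing a leaf of a spanning tree keeps a multiset connected and does not decrease $a_k^{\mathbf n}$.

To find $P_k$, start from any string. While some qubit violates the relaxed form of Eq. (S2), replace the factor there by the best of the four choices. Each replacement lowers $\Phi$ by at least $g\tau^s/16$, and $0\le\Phi\le N$. Only $O(\log T_0)$ levels are needed, so the total time is polynomial. ∎

## Proof of Theorem 2

*Step 1: cancelling the Ising layer.* We use the coloring echo of Ref. [25]. Let $r$ be the least integer with $2^r>d$, so that $2^r\le2d$. Properly color the graph with nonzero vectors $c(x)\in\mathbb F_2^r$. For $k<r$, put $P_k=\prod_xX_x^{c(x)_k}$.

For $t<2^r$, conjugation by $F_t$ multiplies $Z_x$ by $(-1)^{c(x)\cdot t}$, where $t$ is read as a binary vector. The signs of each $Z_x$, and of $Z_xZ_y$ on each edge, sum to zero over $t$. Thus every $D^{[u]}$ is an Ising layer, and $D^{[2^r]}=I$. Moving all Ising factors to the left gives, for $u\le2^r$,
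$$W^{[u]}=D^{[u]}\prod_{t<u}(D^{[t]})^\dagger F_tVF_tD^{[t]},\tag{S4}$$
with later factors on the left.

Let $\bar Q$ be the support of $Q$ together with its neighbors. Conjugating $Q$ by an Ising layer gives $Q$ times a diagonal unitary on $\bar Q$. This is a combination, with coefficients of modulus at most one, of the nonidentity strings obtained by multiplying $Q$ by a $Z$-string on $\bar Q$. Call this set of strings $\mathcal S(Q)$. It has at most $2^{d|Q|}$ members, each of weight at most $d|Q|$.

By (F1), the product over $t$ in Eq. (S4) lies in $\mathcal U(\hat a)$, where
$$\hat a(Q')=2d\sum_{Q:\ Q'\in\mathcal S(Q)}a(Q).$$
Moreover,
$$\hat\eta:=\|\hat a\|_{s,1}\le2d\max_x\sum_{Q:\ x\in\bar Q}a(Q)^s(2e)^{d|Q|}\le2d^2\eta\le\frac{g^2}{1000}.$$
Apply Theorem 1 to $\hat a$, and call the resulting strings $P_r,P_{r+1},\dots$.

Put $\hat V=W^{[2^r]}\in\mathcal U(\hat a)$. For $l=2^rt+u$ with $0\le u<2^r$, we have
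$$W^{[l]}=F_{2^rt}W^{[u]}F_{2^rt}\;\hat V^{[t]},$$
where $\hat V^{[t]}$ is formed with $P_r,P_{r+1},\dots$. This is an Ising layer $D_l$ times a unitary of local strength at most $\hat\eta+4\hat\eta/g$. Moving $D_l$ to the right with (F4) gives
$$W^{[l]}=K_lD_l,\qquad J(K_l)\le\frac{5d^2\hat\eta}g\le\frac{\eta}{200\eta_*}\le\frac1{200}.\tag{S5}$$

Either hypothesis of the theorem now implies
$$S\,J(K_L)\le\frac1{20}.\tag{S6}$$
Under the first, this follows from Eq. (S5). Under the second, $L$ is a multiple of $2^{r+\nu}$ with $2^{\alpha\nu}\ge S$. Then $D_L=I$, and Eq. (4) gives $J(K_L)\le1/(250S)$.

*Step 2: removing cross terms.* Let $f_i$ be the cost for $O_i$. Write $(\theta_x,\theta_y)$ for the last two angles on qubit $n$. The maps
$$(\theta_x,\theta_y)\mapsto(\theta_x,\theta_y+\pi),\qquad(\theta_x,\theta_y)\mapsto(\theta_x+\pi,-\theta_y)$$
preserve the distributions in Table I modulo $2\pi$. They multiply $U(\theta)$ on the left by $Y_n$ and $X_n$, respectively.

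If $O_i$ and $O_{i'}$ differ on qubit $n$, then one of $X_n,Y_n$ commutes with exactly one of them. The corresponding map reverses the sign of $\partial_jf_i\,\partial_jf_{i'}$ for every angle $j$. Hence
$$\mathbb E\|\nabla f\|^2=\sum_ic_i^2\,\mathbb E\|\nabla f_i\|^2.\tag{S7}$$

To see that the mean vanishes, choose $n\in O_i$. If the factor there is $X$ or $Z$, the first map reverses $\nabla f_i$. If it is $Y$, then $f_i$ does not depend on $\theta_y$, and the second map reverses $\nabla f_i$. Thus $\mathbb E\nabla f=0$.

*Step 3: following a stabilizer.* Fix $i\in\mathcal K$ and put $w=|O_i|\le S$. Let $Q$ be the product of $Z$ over the support of $O_i$. Condition on the mixture components in the last block. Then $\theta_j=\mu_j+\phi_j$, with fixed means $\mu_j$ and independent $\phi_j\sim\mathcal N(0,\sigma^2)$.

Number the rotations $j=1,\dots,2NL$ in time order, and let $G_j$ be their Pauli generators. Let $\Gamma_j$ be the circuit at the means, up to and including rotation $j$. The circuit at the means up to the $l$-th entangler is $F_{l-1}W^{[l]}$. So for $j$ in block $l$, we have $\Gamma_j=C_jK_lD_l$. Here $C_j$ is a product of single-qubit Clifford gates, and is a Pauli string if $l<L$. Since $D_l$ commutes with $Q$,
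$$A_j:=\Gamma_jQ\Gamma_j^\dagger=C_jK_lQK_l^\dagger C_j^\dagger.$$

The operator $C_j^\dagger G_jC_j$ is a signed Pauli operator on the same qubit as $G_j$. Call $j$ *active*, and set $\chi_j=-1$, if this operator anticommutes with $Q$. Otherwise set $\chi_j=1$. Rotations outside the support of $Q$ are inactive. Those inside are active, except possibly the $R_y$ gates of the last block. The number $m$ of active rotations thus satisfies
$$(2L-1)w\le m\le2Lw.$$

Put $e_j=\|G_jA_jG_j-\chi_jA_j\|$. Lemma 4 and Eq. (S5) give
$$e_j\le\frac1{99},\qquad\sum_je_j\le\frac{2Lw}{99}.\tag{S8}$$
By Table I, $C_{2NL}QC_{2NL}^\dagger=\varsigma O_i$ for a sign $\varsigma$. Eqs. (3) and (S6) then give
$$\|O_i-\varsigma A_{2NL}\|\le\frac1{20}.\tag{S9}$$

*Step 4: mean curvature.* Let $\gamma=e^{-\sigma^2/2}$. In the Heisenberg picture, averaging over $\phi_j$ applies the map
$$\mathcal E_j(A)=\frac{1+\gamma}2A+\frac{1-\gamma}2G_jAG_j,$$
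which does not increase the operator norm. It sends $A_j$ to $\gamma A_j$ if $j$ is active, and to $A_j$ otherwise, with error at most $\sigma^2e_j/4$.

The gates at the means carry $A_j$ back to $A_{j-1}$, and $A_1$ back to $Q$. Also $\langle\mathbf 0|Q|\mathbf 0\rangle=1$. Telescoping backwards from Eq. (S9) gives
$$|\mathbb Ef_i(\theta)-\varsigma\gamma^m|\le\omega:=\frac1{20}+\frac{\sigma^2}4\sum_je_j\le\frac1{20}+\frac1{396}.$$

Let $\theta^{(j)}$ be $\theta$ with an active angle $\theta_j$ shifted by $\pi$. This shift replaces $\mathcal E_j(A_j)$ by $G_j\mathcal E_j(A_j)G_j$, which is within $e_j$ of $-\gamma A_j$. The same telescoping gives
$$|\mathbb Ef_i(\theta^{(j)})+\varsigma\gamma^m|\le\omega+e_j.$$

As a function of $\theta_j$, the cost is a combination of $1$, $\cos\theta_j$ and $\sin\theta_j$. Hence $\partial_j^2f_i=\frac12[f_i(\theta^{(j)})-f_i(\theta)]$. Since $\gamma^m\ge e^{-1/2}$, every active $j$ satisfies
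$$|\mathbb E\,\partial_j^2f_i|\ge e^{-1/2}-\frac1{20}-\frac1{396}-\frac1{198}>0.54.\tag{S10}$$

*Step 5: the gradient.* Gaussian integration by parts gives $\mathbb E[\phi_j\partial_jf_i]=\sigma^2\,\mathbb E\,\partial_j^2f_i$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\partial_jf_i)^2\ge\sigma^2(\mathbb E\,\partial_j^2f_i)^2\ge\frac{\sigma^2}4$$
for each active $j$. Summing over these angles yields
$$\mathbb E\|\nabla f_i\|^2\ge\frac{(2L-1)w}{8LS}=\Big(\frac14-\frac1{8L}\Big)\frac wS.$$
This holds for every choice of the mixture components. Together with Eq. (S7), it proves Eq. (6).

*Computation.* First delete the entries of $a$ below a cutoff $\tau$. This changes each $W^{[l]}$ by at most $LN\tau^g$. Every remaining string has $2^{d|Q|}\le\tau^{-s}$ by Eq. (5), so $\hat a$ can be listed in polynomial time. Now use the algorithm of Theorem 1.

With inverse-polynomial cutoffs, each $W^{[l]}$ is within $\xi=10^{-3}/N$ of a product $K_lD_l$ obeying Eqs. (S5) and (S6). This adds at most $4\xi$ to each $e_j$ and at most $2\xi$ to Eq. (S9). The bound in Eq. (S10) falls by at most $(N+4)\xi\le0.005$, so it stays above $\frac12$. ∎

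## Proof of Theorem 3

Use the strings of Step 1, and take $T=2^{r+\nu}$. By Eqs. (3) and (4),
$$\|W^{[T]}-I\|\le\xi':=N2^{-\alpha\nu}.$$
The word $W^{[T]}$ is an ansatz circuit with $T$ blocks whose rotation layers are Pauli strings.

The gates $R_y(\cdot)R_x(\cdot)$ are closed under right multiplication by Pauli operators. Changing the last rotation layer of this word therefore implements any layer $\bigotimes R_yR_x$ to within $\xi'$. By the Euler decomposition, two such words implement any layer of single-qubit unitaries.

The entangler $W$ is itself one block. Write $W^{[T]}=\Omega F_1W$, where $\Omega$ consists of the last $T-1$ blocks. Then $\Omega F_1$ is within $\xi'$ of $W^\dagger$. Hence, for $A=WGW^\dagger$, any string $P$ and any real $\beta$, the unitary
$$e^{-i\beta PAP}=PWe^{-i\beta G}W^\dagger P$$
can be implemented with $O(T)$ blocks and error $O(\xi')$.

Let $Q$ have coefficient $c$ in $A$, with $|c|\ge\lambda$. For a uniformly random string $P$, put $B=\chi_PPAP$, where $PQP=\chi_PQ$. Then $\|B\|=1$ and $\mathbb EB=cQ$. For the average $\bar B$ of $n$ independent copies, the matrix Hoeffding inequality [26] gives
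$$\Pr\big(\|\bar B-cQ\|\ge\zeta\big)\le2^{N+1}e^{-n\zeta^2/32}.$$
So there are $B_1,\dots,B_n$ with $n=O(N/\zeta^2)$ and $\|\bar B-cQ\|<\zeta$.

For $|\varphi|\le\pi$, the first-order product formula with $p$ rounds gives
$$\Big\|\Big(\prod_{k=1}^ne^{-i\varphi B_k/(cnp)}\Big)^p-e^{-i\varphi Q}\Big\|\le\frac{\pi\zeta}\lambda+\frac{\pi^2}{\lambda^2p}.$$
Choose $\zeta=\lambda\xi/(4\pi M)$ and $p=\lceil4\pi^2M/(\lambda^2\xi)\rceil$. These errors sum to at most $\xi/2$ over the $M$ gates.

The whole circuit uses $O(MnpT)$ blocks and has a further error $O(Mnp\,\xi')$. This is below $\xi/2$ for some $T=O\big(d\,(NMnp/\xi)^{1/\alpha}\big)$. We may take $d\le N$, so the depth is polynomial. ∎

## Discussion remarks

Some condition on the depth is necessary for global costs. Take $N$ even, $W=\prod_je^{-i\epsilon X_{2j-1}X_{2j}/2}$, $O=\prod_jZ_{2j}$ and $L=1$. After $W$, the even qubits are in a product of mixed states with Bloch vectors of length $|\cos\epsilon|$. Thus $|f|\le|\cos\epsilon|^{N/2}$ at every $\theta$, and the parameter-shift rule gives the same bound for each derivative. No initialization helps at this depth. For small $\epsilon$, Theorem 2 shows that adding blocks restores a constant gradient.

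Some condition on the entangler is also necessary, as a known mechanism of dual-unitary circuits shows [27]. Let $u=\mathrm{SWAP}\cdot\mathrm{CZ}\cdot(\mathsf H\otimes\mathsf H)$, where $\mathsf H$ is the Hadamard gate. On a chain, let $W$ apply $u$ first to the pairs $(2,3),(4,5),\dots$ and then to the pairs $(1,2),(3,4),\dots$. Take $O=Z_1$ and $L<N/2$.

For a Pauli operator $G\ne I$, the string $u^\dagger(G\otimes I)u$ acts nontrivially on its second qubit. Rotations preserve supports. So after $2L-1$ layers of gates in the Heisenberg picture, every string in the evolved observable has rightmost site $2L$. The remaining layer prepares qubits $2L$ and $2L+1$ in a maximally entangled pair, so each such string has expectation zero. The cost therefore vanishes identically, and no initialization produces a gradient.
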